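\documentclass[journal,10pt,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\Fb}{\mathbb{F}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Cb}{\mathcal{C}}
\newcommand{\Hm}{\mathbf{H}}
\newcommand{\Gc}{G_{\mathrm{coset}}}

\begin{document}

\title{Guesswork in a Random Coset:\\ A Short Proof of the Exact Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the exponent of $\Gc$, the
likelihood rank of an i.i.d.\ Bernoulli$(p)$ noise vector in its coset of a
random binary linear code of rate $R$. For all $p\in(0,\frac12)$,
$R\in(0,1)$ and $\rho>0$,
\[
\lim_{n\to\infty}\frac1n\log_2\Eb[\Gc^\rho]=\max\{V,0\},
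\qquad V=\rho\,h_{\frac{1}{1+\rho}}(p)+\rho(R-1),
\]
where $h_\alpha$ is the binary R\'enyi entropy. This contains the main
theorem of Tavakoli (2026), whose subcriticality hypothesis implies $V>0$.
The lower bound is one application of Jensen's inequality. The upper bound
counts linearly independent tuples of codewords in a fixed set. The proof
uses no weight enumerator, concentration estimate or saddlepoint. As a
supplement we show that, when $V>0$, the second-order term of
$\log_2\Eb[\Gc^\rho]$ is $-\frac{\rho}{2}\log_2 n$, which corrects the
coefficient stated in that work.
\end{abstract}

\begin{IEEEkeywords}
Guesswork, coset decoding, random linear codes, R\'enyi entropy, guesswork
exponent, second-order exponent.
\end{IEEEkeywords}

%==================================================================
\section{Introduction}
\label{sec:intro}
%==================================================================

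Guesswork, studied first by Massey~\cite{massey}, is the position of a random
outcome in the list of all outcomes sorted by likelihood.
Ar{\i}kan~\cite{arikan} showed that for $n$ i.i.d.\ Bernoulli$(p)$ bits its
$\rho$-th moment has exponent $\rho h_{1/(1+\rho)}(p)$. Motivated by
noise-guessing decoding~\cite{grand}, Tavakoli~\cite{tavakoli} restricted
the list to the coset of a random linear code that contains the noise. The
main theorem there~\cite[Thm.~5]{tavakoli} says that, under a subcriticality
condition, the restriction lowers the exponent by $\rho(1-R)$.

The argument in~\cite{tavakoli} bounds the guesswork in each coset by a ratio
of partition functions, proves concentration of the coset weight enumerator,
evaluates two Laplace sums, and then passes from convergence in probability
to moments. The last step is incomplete as written. It bounds the
contribution of an exceptional event by a multiple of $2^{nD}e^{-c''n}$,
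where $D>0$ is fixed but the rate $c''$ obtained tends to zero with the
tolerance $\varepsilon$. We avoid all four steps by fixing the noise vector
and averaging over the code first. The rank is then at most the number of
codewords in a fixed set, and a direct count bounds every moment of that
number.

Several ingredients come from earlier work. The tilted distribution, the
bound it gives on the number of likelier vectors, and the harmonic-sum lower
bound are Ar{\i}kan's~\cite{arikan}. That side information with $M$ values
reduces the $\rho$-th moment by a factor of at most $M^\rho$ is shown by
Bracher, Hof and Lapidoth~\cite{bhl}. Passing to linearly independent
codewords is the list-decoding device of Zyablov and Pinsker~\cite{zp}; see
also~\cite{ghk}. Two results are close to our upper bound. Bracher, Lapidoth
and Pfister~\cite{blp} bound guessing moments under random binning with
Rosenthal's inequality, which needs an independence that syndromes lack.
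Pathegama and Barg~\cite[Thm.~3.3]{pb} bound integer-order norms of a
linearly hashed distribution by sorting all tuples of codewords by rank and
estimating each class. Combined with~\cite{arikan}, their theorem gives the
upper bound for integer $\rho$ when $V>0$. Our count never estimates a
dependent tuple, and it treats all real $\rho>0$ at once. None of these
results is assumed below.

Section~\ref{sec:model} fixes the model. Section~\ref{sec:sandwich} proves a
lower and an upper bound at every blocklength, and Section~\ref{sec:main}
reads off the exponent. Section~\ref{sec:second}, which the main theorem does
not need, determines the second-order term.

%==================================================================
\section{System Model and Notation}
\label{sec:model}
%==================================================================

Fix $R\in(0,1)$, $p\in(0,\frac12)$ and $\rho>0$. The blocklength $n$ runs
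over values for which $m=n(1-R)$ is an integer, and $k=n-m$. The matrix
$\Hm\in\Fb_2^{m\times n}$ either has i.i.d.\ uniform entries or is uniform
among matrices of rank $m$; both ensembles occur in~\cite{tavakoli}. Its
kernel is the code $\Cb$. We use only one property of the ensemble: for
fixed linearly independent $v_1,\dots,v_t\in\Fb_2^n$,
\begin{equation}
\Pb(v_1,\dots,v_t\in\Cb)\le 2^{-mt}.
\label{eq:ensemble}
\end{equation}
With i.i.d.\ entries equality holds, because the syndromes of the $v_i$ are
independent and uniform. In the full-rank case $\Cb$ is a uniform
$k$-dimensional subspace. The probability is then zero if $t>k$, and
otherwise equals $\prod_{i=0}^{t-1}(2^k-2^i)/(2^n-2^i)\le2^{-mt}$.

The noise $e$ is independent of $\Hm$ and has law
$P=\mathrm{Bernoulli}(p)^{\otimes n}$. List each coset of $\Cb$ in
nonincreasing order of $P$, and let $G(x)$ be the position of $x$ in the
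list of $x+\Cb$. Ties may be broken by any rule, possibly random or
dependent on $\Hm$, that does not look at $e$. The \emph{constrained
guesswork} is $\Gc=G(e)$.

We write $u_+=\max\{u,0\}$, $h_b$ for the binary entropy, and
\[
\alpha=\frac1{1+\rho},\qquad
h_\alpha(p)=\frac{\log_2\bigl(p^\alpha+(1-p)^\alpha\bigr)}{1-\alpha},\qquad
V=\rho\,h_\alpha(p)+\rho(R-1).
\]
The \emph{tilted distribution} is $Q(x)=P(x)^\alpha/Z$, where
$Z=\sum_xP(x)^\alpha=(p^\alpha+(1-p)^\alpha)^n$. Since
$Z^{1+\rho}=2^{n\rho h_\alpha(p)}=2^{nV+m\rho}$, we have
\begin{equation}
P(x)=2^{nV+m\rho}\,Q(x)^{1+\rho}\qquad\text{for all }x\in\Fb_2^n.
\label{eq:tilt}
\end{equation}

%==================================================================
\section{The Finite-Length Sandwich Bounds}
\label{sec:sandwich}
%==================================================================

\subsection{Lower Bound}

\begin{theorem}[Lower Bound for Every Code]
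\label{thm:lower}
For every fixed $\Hm\in\Fb_2^{m\times n}$ and every ordering of its cosets,
\[
\sum_xP(x)\,G(x)^\rho\;\ge\;\frac{2^{nV}}{(n+1)^\rho}.
\]
\end{theorem}

\begin{proof}
There are at most $2^m$ cosets, so $G$ takes each value in
$\{1,\dots,2^n\}$ at most $2^m$ times. Hence
$\sum_x1/G(x)\le2^m\sum_{j\le 2^n}1/j\le2^m(n+1)$. By~\eqref{eq:tilt} and
Jensen's inequality for the convex function $u\mapsto u^{-\rho}$,
\[
\sum_xP(x)G(x)^\rho
=2^{nV+m\rho}\sum_xQ(x)\Bigl(\frac1{Q(x)G(x)}\Bigr)^{-\rho}
\ge2^{nV+m\rho}\Bigl(\sum_x\frac1{G(x)}\Bigr)^{-\rho}
\ge\frac{2^{nV}}{(n+1)^\rho}.\qedhere
\]
\end{proof}

\subsection{Upper Bound}

\begin{lemma}[Codewords in a fixed set]
\label{lem:count}
Let $S\subseteq\Fb_2^n$ be fixed, and let $N=|S\cap\Cb|$. Then
\[
\Eb\bigl[(N-2^\rho)_+^{\,\rho}\bigr]\le\bigl(2^{-m}|S|\bigr)^\rho.
\]
\end{lemma}

\begin{proof}
Put $t=\lceil\rho\rceil$, and let $T$ be the number of ordered, linearly
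independent $t$-tuples of elements of $S\cap\Cb$. Choose the entries of such
a tuple one at a time. Each choice has to avoid only the span of the earlier
entries, which has at most $2^{t-1}\le2^\rho$ elements. Thus
$T\ge(N-2^\rho)_+^{\,t}$. On the other hand, \eqref{eq:ensemble} gives
$\Eb[T]\le|S|^t\,2^{-mt}$. As $\rho/t\le1$, Jensen's inequality yields
\[
\Eb\bigl[(N-2^\rho)_+^{\,\rho}\bigr]\le\Eb\bigl[T^{\rho/t}\bigr]
\le\bigl(\Eb[T]\bigr)^{\rho/t}\le\bigl(2^{-m}|S|\bigr)^\rho.\qedhere
\]
\end{proof}

\begin{theorem}[Upper Bound for the Ensemble]
\label{thm:upper}
For either ensemble of Section~\ref{sec:model},
\[
\Eb[\Gc^\rho]\;\le\;2^\rho\bigl(2^{\rho^2}+2^{nV}\bigr).
\]
\end{theorem}

\begin{proof}
For each $x$ let $S_x=\{y-x:P(y)\ge P(x)\}$. A vector $y$ lies in the coset
of $x$ exactly when $y-x\in\Cb$, so $G(x)\le|S_x\cap\Cb|$. Every $y$ with
$P(y)\ge P(x)$ has $Q(y)\ge Q(x)$, so $|S_x|\le1/Q(x)$. Condition on $e=x$,
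and apply Lemma~\ref{lem:count} and then~\eqref{eq:tilt}:
\begin{equation}
\Eb\bigl[(\Gc-2^\rho)_+^{\,\rho}\bigr]
\le\sum_xP(x)\bigl(2^{-m}|S_x|\bigr)^\rho
=2^{nV}\sum_xQ(x)\bigl(Q(x)|S_x|\bigr)^\rho
\le2^{nV}.
\label{eq:shifted}
\end{equation}
The claim follows because $\Gc\le2\max\{2^\rho,(\Gc-2^\rho)_+\}$.
\end{proof}

%==================================================================
\section{Proof of the Main Theorem}
\label{sec:main}
%==================================================================

\begin{theorem}[Exact Guesswork Exponent]
\label{thm:main}
Let $\Hm\in\Fb_2^{m\times n}$, with $m=n(1-R)$ and $R\in(0,1)$, have i.i.d.\
uniform entries or be uniform of full rank. Let
$e\sim\mathrm{Bernoulli}(p)^{\otimes n}$, with $p\in(0,\frac12)$, be
independent of $\Hm$. For every $\rho>0$, with $\alpha=1/(1+\rho)$,
\begin{equation}
\lim_{n\to\infty}\frac1n\log_2\Eb[\Gc^\rho]
=\bigl(\rho\,h_\alpha(p)+\rho(R-1)\bigr)_+.
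\label{eq:main}
\end{equation}
In particular, if $h_b(p)>1-R$, the limit is
$\rho\,h_\alpha(p)+\rho(R-1)$ for every $\rho>0$.
\end{theorem}

\begin{proof}
Theorems~\ref{thm:lower} and~\ref{thm:upper}, together with $\Gc\ge1$, give
\[
\max\Bigl\{1,\frac{2^{nV}}{(n+1)^\rho}\Bigr\}
\;\le\;\Eb[\Gc^\rho]\;\le\;2^\rho\bigl(2^{\rho^2}+2^{nV}\bigr).
\]
Both sides have exponent $V_+$, which is~\eqref{eq:main}. Finally,
$h_\alpha(p)\ge h_b(p)$ for $\alpha<1$ by concavity of the logarithm, so
$h_b(p)>1-R$ implies $V>0$.
\end{proof}

The inequality $h_b(p)>1-R$ is one of the two that make up the subcriticality
condition of~\cite{tavakoli}. Theorem~\ref{thm:main} therefore contains
\cite[Thm.~5]{tavakoli} in full.

\begin{example}[A rate outside the subcritical range]
Take $p=0.1$, $\rho=1$ and $R=\frac12$, one of the settings simulated
in~\cite{tavakoli}. Here $h_b(p)\approx0.469<1-R$, so subcriticality fails.
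Theorem~\ref{thm:main} still applies and gives the exponent
$\log_2 1.6-\frac12\approx0.178$.
\end{example}

\begin{remark}[Ties]
One may instead count all ties against the guesser, replacing $G(x)$ by
$|S_x\cap\Cb|$. This quantity is at least $G(x)$, and it is the one bounded
in the proof of Theorem~\ref{thm:upper}. Both bounds, and hence the exponent,
hold for this convention too.
\end{remark}

%==================================================================
\section{Second-Order Refinement}
\label{sec:second}
%==================================================================

The two bounds above differ by a polynomial factor. Keeping the familiar
factor $n^{-1/2}$ in the volume of a Hamming ball closes this gap.

\begin{theorem}[Second-Order Term]
\label{thm:second}
In the setting of Theorem~\ref{thm:main}, suppose that $V>0$. Then, as
$n\to\infty$,
\[
\log_2\Eb[\Gc^\rho]=nV-\frac\rho2\log_2n+O(1).
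\]
\end{theorem}

\begin{proof}
The law $Q$ is $\mathrm{Bernoulli}(\delta)^{\otimes n}$ with
$\delta=p^\alpha/(p^\alpha+(1-p)^\alpha)<\frac12$. Put
$\theta=\delta/(1-\delta)<1$ and $b_w=\binom nw\delta^w(1-\delta)^{n-w}$.

\medskip\noindent\textbf{Upper bound.}
If $x$ has weight $w$, then $|S_x|=\sum_{j\le w}\binom nj$, so
\[
Q(x)|S_x|=\sum_{j\le w}b_j\,\theta^{\,w-j}
\le\frac{\max_jb_j}{1-\theta}=O(n^{-1/2})
\]
uniformly in $x$, by Stirling's formula at the mode of the binomial law.
Using this in the last step of~\eqref{eq:shifted} gives
$\Eb[\Gc^\rho]=O(1+2^{nV}n^{-\rho/2})$. Since $V>0$, the second term
dominates.

\medskip\noindent\textbf{Lower bound.}
Fix $\Hm$ and the ordering. For any real $s>0$, at most $2^ms$ vectors
satisfy $G(x)\le s$. Hence at least half of the vectors of weight $w$ satisfy
$G(x)>2^{-m-1}\binom nw$. By~\eqref{eq:tilt},
\[
\sum_xP(x)G(x)^\rho\ge2^{-1-\rho}\,2^{nV}\sum_wb_w^{1+\rho}.
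\]
By Chebyshev's inequality, the at most $3\sqrt n$ weights with
$|w-n\delta|\le\sqrt n$ carry mass at least $\frac34$ under $(b_w)$.
Convexity of $u\mapsto u^{1+\rho}$ then gives
$\sum_wb_w^{1+\rho}\ge(\frac34)^{1+\rho}(3\sqrt n)^{-\rho}$. Averaging over
$\Hm$ and the ordering completes the proof.
\end{proof}

\begin{remark}[The coefficient of $\log_2 n$]
The coefficient stated in~\cite[Sec.~IX]{tavakoli} is $-\rho$. The derivation
there has the term $-\rho\log_2n$ in its lower bound and no logarithmic term
in its upper bound, so it does not determine the coefficient.
Theorem~\ref{thm:second} shows that the correct value is $-\rho/2$.
\end{remark}

%==================================================================
\section{Conclusion}
\label{sec:conclusion}
%==================================================================

For Bernoulli noise and a uniformly random parity-check matrix, the coset
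guesswork exponent follows from two counts. Each rank occurs at most $2^m$
times, which gives the lower bound. Any $N$ codewords contain at least
$(N-2^{t-1})_+^{\,t}$ linearly independent $t$-tuples, which gives the upper
bound. The resulting exponent $V_+$ holds at every rate in $(0,1)$ and for
every $\rho>0$. The upper bound relies on~\eqref{eq:ensemble}, and we make no
claim about ensembles that violate it, such as LDPC ensembles of fixed
degree.

\end{document}
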